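# Complexity Thresholds for Verifying Indexability and PCL-Indexability of Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indexability of a finite restless bandit can be tested at a given discount factor in cubic time [J. Niño-Mora (2007). Characterization and computation of restless bandit marginal productivity indices. Working Paper 07-43, Univ. Carlos III de Madrid]. This paper determines the complexity of extending such a test to PCL-indexability, the sufficient condition based on partial conservation laws, and to a range of discount factors. For discrete-time bandits with rational data written in binary, and a fixed rational bound $b$, we prove the following. (i) PCL-indexability, relative to an unspecified active-set family, is NP-complete at every fixed rational discount factor $\beta\ge 1/2$, even for bandits known to be indexable. (ii) For $b>1/2$, indexability at all discount factors up to $b$ is coNP-complete, even if only one state moves when passive, and PCL-indexability at all of them is $\Pi_2^p$-complete. (iii) Given only the transition matrices, one may ask whether at each discount factor up to $b$ some rewards make the bandit PCL-indexable. This is always so for $b<1/2$, is NP-complete for $1/2\le b<\beta^*$, and is $\Pi_2^p$-complete for $b>\beta^*$. Here $\beta^*=0.6491\ldots$ is a constant known from the theory of Bernoulli convolutions.

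*Key words:* restless bandits; indexability; Whittle index; Gittins index; partial conservation laws; discount factor; computational complexity

## 1. Introduction

The index of Whittle (1988) exists only for *indexable* restless bandits, so its use begins with a verification problem. Niño-Mora (2007) gave a parametric simplex algorithm that solves this problem for an $n$-state bandit in $O(n^3)$ operations. He also showed that every indexable bandit satisfies his LP-indexability conditions relative to a nested family of active sets, which thus serves as a short certificate. Gast et al. (2023) later lowered the operation count to $O(n^{2.5286})$.

Those results concern one property at one discount factor, and the 2007 paper suggests two extensions. Its experiments test both indexability and *PCL-indexability* (Niño-Mora 2001, 2002), the latter relative to an arbitrary active-set family, on a grid of discount factors. Its analytical conditions are intended to cover a whole range of parameters. Can PCL-indexability be recognized as efficiently as indexability? Can either property be tested, or at least certified, on an interval of discount factors?

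Table 1 gives the answers. The last three columns ask whether the property holds at every discount factor up to $b$. The constant $\beta^*=0.6491\ldots$ is the root in $(0,1)$ of $2\beta^5-8\beta^2+11\beta-4$.

**Table 1: Complexity of the Verification Problems.**

| Property | One fixed $\beta\ge\frac12$ | $b<\frac12$ | $\frac12<b<\beta^*$ | $\beta^*<b\le1$ |
|---|---|---|---|---|
| Indexable | polynomial (known) | always | coNP-complete | coNP-complete |
| PCL-indexable | NP-complete | always | $\Pi_2^p$-complete | $\Pi_2^p$-complete |
| PCL-indexable for some rewards | NP-complete | always | NP-complete | $\Pi_2^p$-complete |

Three consequences deserve mention. (i) Unless P = NP, the PCL condition is harder to recognize than the property it is used to establish. (ii) Unless NP = coNP, no condition with polynomial-size, efficiently checkable certificates is both necessary and sufficient for indexability up to a bound $b>1/2$. This holds even for bandits that are classic in all states but one. (iii) A marginal work measure that is positive at some $\beta\le\beta^*$ is positive at all smaller discount factors, and $\beta^*$ is the largest constant with this property.

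The column $b<1/2$ is elementary, and its first entry appears in Akbarzadeh and Mahajan (2022). Smallwood (1966) and Hordijk et al. (1985) compute optimal policies over ranges of discount factors, and Katehakis and Rothblum (1996) treat Gittins indices near discount factor one. The PSPACE-hardness theorem of Papadimitriou and Tsitsiklis (1999) concerns the control of many bandits, whereas our problems concern a single one. We know of no published hardness result for the problems in Table 1.

Several ingredients come from elsewhere. The constant $\beta^*$ is the smallest positive double zero of a series $1+\sum_{t\ge1}c_t\beta^t$ with $|c_t|\le1$. For this fact and the shape of the extremal series, see Solomyak (1995) and Beaucoup et al. (1998). The circuits of Section 5 are input convex networks in the sense of Amos et al. (2017), evaluated on a parabola. Our construction combines the folding idea of Montúfar et al. (2014) with the classical ping-pong argument for inversions. Hiding a hard search in an exponentially long parametric path is in the spirit of Disser and Skutella (2018).

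All our results are worst-case. The reductions for ranges use numbers with polynomially many bits, and we do not claim strong hardness for them.

Section 2 collects definitions and proves the upper bounds. Section 3 treats a single discount factor, and Section 4 establishes the threshold $\beta^*$. Section 5 treats indexability over a range, and Section 6 extends its construction to PCL-indexability.

## 2. Indexability and Partial Conservation Laws

### 2.1 Restless Bandits and Marginal Measures

A bandit has a set $N$ of $n$ states, stochastic matrices $\mathbf P^0,\mathbf P^1$, and reward vectors $\mathbf r^0,\mathbf r^1$. Action 1 (active) expends one unit of work, and action 0 (passive) expends none. The discount factor is $\beta\in(0,1)$. We write $\mathbf P_i^a$ for a row of $\mathbf P^a$, $\mathbf e_i$ for a unit row vector, and $x^+=\max(x,0)$.

The policy with active set $S\subseteq N$ has transition matrix $\mathbf P^S$, discounted reward vector $\mathbf f^S$ and discounted work vector $\mathbf g^S$. We denote the indicator vector of $S$ by $\mathbf z$. The *marginal work* and *marginal reward* measures are

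$$w_i^S=1+\beta(\mathbf P_i^1-\mathbf P_i^0)\mathbf g^S,\qquad d_i^S=r_i^1-r_i^0+\beta(\mathbf P_i^1-\mathbf P_i^0)\mathbf f^S .$$

Expanding $\mathbf g^S$ gives

$$w_i^S=1+\sum_{t\ge1}c_t\beta^t,\qquad c_t=(\mathbf P_i^1-\mathbf P_i^0)(\mathbf P^S)^{t-1}\mathbf z\in[-1,1].\tag{1}$$

When work is charged at wage $\nu$, the optimal value $\vartheta_i(\nu)=\max_S(f_i^S-\nu g_i^S)$ is convex and nonincreasing in $\nu$. Let

$$\Delta_i(\nu)=r_i^1-r_i^0-\nu+\beta(\mathbf P_i^1-\mathbf P_i^0)\boldsymbol\vartheta(\nu).$$

By the Bellman equations, $S$ is optimal at $\nu$ iff $d_i^S-\nu w_i^S$ is nonnegative on $S$ and nonpositive off $S$. In that case $\Delta_i(\nu)=d_i^S-\nu w_i^S$. Equivalently, $S$ is optimal iff $\{i:\Delta_i>0\}\subseteq S\subseteq\{i:\Delta_i\ge0\}$.

The bandit is *indexable* if each $\Delta_i(\nu)$ has the sign of $\nu_i^*-\nu$ for some number $\nu_i^*$, the *index* of $i$. Since $w_i^\emptyset=w_i^N=1$, we have $\Delta_i(\nu)\to\mp\infty$ as $\nu\to\pm\infty$. Hence indexability fails iff

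$$\Delta_i(\nu)\le0\le\Delta_i(\nu')\quad\text{for some } i \text{ and some }\nu<\nu'.\tag{2}$$

Call a state *classic* if, when passive, it stays put and earns nothing. For such a state,

$$\vartheta_i=\psi_i^+,\qquad\text{where }\ \psi_i(\nu)=r_i^1-\nu+\beta\mathbf P_i^1\boldsymbol\vartheta(\nu).\tag{3}$$

The function $\psi_i$ is strictly decreasing and has the same sign as $\Delta_i$, so a classic state always has an index. It also has $w_i^S>0$ for all $S$: this measure is at least 1 if $i\notin S$, and equals $(1-\beta)g_i^S$ if $i\in S$. If all states are classic, the index is the Gittins index.

### 2.2 PCL-Indexability and Positive Chains

A family $\mathscr F\subseteq2^N$ is *monotonically connected* if it contains $\emptyset$ and $N$, is closed under unions, and any two nested members can be linked within $\mathscr F$ by adding one state at a time.

**Definition 2.1** (Niño-Mora 2007, Def. 5.6) The bandit is *PCL-indexable* if there is a monotonically connected $\mathscr F$ such that:

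(i) $w_i^S>0$ for all $i\in N$ and $S\in\mathscr F$; and

(ii) $\mathscr F$ contains an optimal set for every wage.

For $\beta<1/2$, (1) shows that $\mathscr F=2^N$ always qualifies.

An ordering $i_1,\dots,i_n$ of $N$ defines a *chain* of sets $S_k=\{i_1,\dots,i_k\}$, $0\le k\le n$. The chain is *positive* if $w_i^{S_k}>0$ for all $i$ and $k$. We then put $\lambda_k=d_{i_k}^{S_{k-1}}/w_{i_k}^{S_{k-1}}$. A chain of an indexable bandit is *sorted* if it lists the states by nonincreasing index. Part (a) below is essentially Proposition 5.7 of Niño-Mora (2007).

**Lemma 2.2**

(a) *The following are equivalent: the bandit is PCL-indexable; it is indexable and has a positive sorted chain; it has a positive chain with $\lambda_1\ge\dots\ge\lambda_n$.*

(b) *Given $\mathbf P^0,\mathbf P^1$ and $\beta$, the following are equivalent: a positive chain exists; the bandit with zero rewards is PCL-indexable; some rewards make it PCL-indexable; with $\mathbf r^0=\mathbf 0$, a nonempty open set of vectors $\mathbf r^1$ make it PCL-indexable with distinct indices.*

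*Proof.* (a) Under Definition 2.1, each $\Delta_i$ is continuous and piecewise linear with negative slopes, so the bandit is indexable. If $\nu$ is not an index value, then $\{i:\nu_i^*>\nu\}$ is the only optimal set, so it lies in $\mathscr F$. Linking these nested sets within $\mathscr F$ gives a positive sorted chain.

In a positive sorted chain, $S_{k-1}$ is optimal at $\nu_{i_k}^*$. Thus $\lambda_k=\nu_{i_k}^*$, which is nonincreasing in $k$.

Finally, take a positive chain with nonincreasing $\lambda_k$, and set $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$. Policies $S_{k-1}$ and $S_k$ have the same value vector at wage $\lambda_k$. Hence the pieces $\mathbf d^{S_k}-\nu\mathbf w^{S_k}$, $\lambda_{k+1}\le\nu\le\lambda_k$, join continuously. Each coordinate of the resulting function is strictly decreasing, and coordinate $i_k$ vanishes at $\lambda_k$. So each $S_k$ is optimal on its interval, and the chain can serve as $\mathscr F$.

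(b) With zero rewards, $\Delta_i(\nu)=-\nu$, so the bandit is indexable and every chain is sorted. By (a), the first three statements are equivalent. The fourth implies the third.

Now fix a positive chain and let $\mathbf r^0=\mathbf 0$. The map $\mathbf r^1\mapsto(\lambda_k)$ is linear. If all $\lambda_k$ vanish, then $\mathbf f^N=\mathbf f^\emptyset=\mathbf 0$, so $\mathbf r^1=\mathbf 0$. The map is therefore bijective, and the preimage of $\{\lambda_1>\dots>\lambda_n\}$ is the required open set. □

### 2.3 Two Devices

The first device rescales the discount factor.

**Lemma 2.3** *Let $0<\gamma\le1$, and replace each $\mathbf P^a$ by $\gamma\mathbf P^a+(1-\gamma)\mathbf U$, where all entries of $\mathbf U$ equal $1/n$. The new marginal measures at $\beta$ equal the old ones at $\gamma\beta$. Hence the same holds for optimal sets, positive chains, indexability and PCL-indexability.*

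*Proof.* By their evaluation equations, the new $\mathbf f^S$ and $\mathbf g^S$ differ by constant vectors from the old ones at $\gamma\beta$. The new difference of transition matrices is $\gamma(\mathbf P^1-\mathbf P^0)$, which annihilates constant vectors. □

The second device is a *test state*, meaning a state $t$ that has zero rewards and is never entered. Its *profile* is $\mathbf y=\mathbf P_t^1-\mathbf P_t^0$. Any zero-sum row vector on the non-test states with $\|\mathbf y\|_1\le2$ is a possible profile: take its positive and negative parts, and complete both to probability vectors at a common state. We have

$$w_t^S=1+\beta\,\mathbf y\mathbf g^S.\tag{4}$$

No marginal measure depends on which test states belong to $S$.

### 2.4 Upper Bounds

Inputs are rational numbers written in binary. For a fixed rational $b\in(0,1]$, let $J_b=(0,b]\cap(0,1)$. We use three standard facts (Basu et al. 2006):

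- Existential sentences over the reals in a fixed number of variables are decidable in polynomial time.
- Distinct roots of an integer polynomial are at least $2^{-p}$ apart, with $p$ polynomial in its degree and bit size.
- The sign of an integer polynomial at a specified real root of another is computable in polynomial time.

**Lemma 2.4**

(a) *Indexability throughout $J_b$ is in coNP.*

(b) *PCL-indexability and the existence of a positive chain are in NP at a rational $\beta$. The questions whether they hold at every $\beta\in J_b$ are in $\Pi_2^p$.*

*Proof.* (a) To certify (2), guess $S$, $S'$ and $i\in S'\setminus S$. Then decide whether there are $\beta\in J_b$ and $\nu<\nu'$ with $S$ optimal at $\nu$ and $S'$ optimal at $\nu'$. After clearing the positive denominators $\det(\mathbf I-\beta\mathbf P^S)$ and $\det(\mathbf I-\beta\mathbf P^{S'})$, this is a polynomial-size existential sentence in three variables.

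(b) By Lemma 2.2(a), a chain is a certificate. Its validity depends on the signs of polynomially many polynomials in $\beta$, all computable in polynomial time. Consider the roots of all such nonzero polynomials, over all chains, together with $0$ and $b$. The answer is constant between consecutive points of this set. Root separation, applied to a product of two of the polynomials, gives a rational of polynomial size in each gap. It therefore suffices to quantify universally over real algebraic numbers of polynomial description size, and then existentially over chains. □

## 3. PCL-Indexability at a Single Discount Factor

If the indices are distinct, there is only one sorted chain, and PCL-indexability is decided by inspecting it. This is the check used in Niño-Mora (2007, Sec. 7.2). If there are ties, or if the rewards are left free, a chain has to be chosen.

**Theorem 3.1** *Fix a rational $\beta\in[1/2,1)$. It is NP-complete to decide whether given transition matrices are PCL-indexable for some rewards. It is also NP-complete to decide whether a given indexable bandit is PCL-indexable. For $\beta>1/2$, both statements hold with all transition probabilities positive.*

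*Proof.* By Lemmas 2.2–2.4, it suffices to show that the existence of a positive chain is NP-hard at $\beta=1/2$. We reduce from Betweenness, which is NP-complete (Opatrny 1979). An instance is a finite set with a list of triples $(i,j,k)$ of distinct elements. The question is whether some linear order places $j$ between $i$ and $k$ in every triple.

Make each element a state that is absorbing under both actions, so that $\beta g_j^S=z_j$. For each triple, add two test states with profiles $\pm(\mathbf e_j-\frac12\mathbf e_i-\frac12\mathbf e_k)$. The elements have marginal work 1, and the two tests have marginal work

$$1\pm\left(z_j-\tfrac12z_i-\tfrac12z_k\right).$$

Both are positive unless $(z_i,z_j,z_k)$ is $(0,1,0)$ or $(1,0,1)$, in which case one vanishes. A chain avoids these two patterns iff $j$ is neither the first nor the last of the three. □

## 4. Positive Marginal Work over a Range of Discount Factors

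### 4.1 A Sharp Monotonicity Property

Define the increasing function

$$T(\beta)=\sum_{t\ge1}|t-4|\beta^t=3\beta+2\beta^2+\beta^3+\frac{\beta^5}{(1-\beta)^2}.$$

Since $(1-\beta)^2(T(\beta)-4)=2\beta^5-8\beta^2+11\beta-4$, the constant $\beta^*$ is the solution of $T(\beta^*)=4$.

**Proposition 4.1** *For every bandit, state $i$ and set $S$, the function $w_i^S(\beta)/\beta^4$ is strictly decreasing on $(0,\beta^*]$.*

*Proof.* By (1), for $\beta<\beta^*$,

$$\beta^5\big(\beta^{-4}w_i^S\big)'=-4+\sum_{t\ge1}(t-4)c_t\beta^t\le T(\beta)-4<0.\qquad\square$$

Thus the positivity requirements on marginal work in the PCL and LP conditions, once checked at some $\beta\le\beta^*$, hold at all smaller discount factors. The next lemma supplies the extremal example.

**Lemma 4.2** *For every rational $\beta_0>\beta^*$ close enough to $\beta^*$, there are rationals $\theta\in(1/2,1)$ and $c\in(0,\theta)$ such that*

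$$\kappa(\beta)=1-\theta(\beta+\beta^2+\beta^3)+c\beta^4+\frac{\theta\beta^5}{1-\beta}$$

*satisfies $\kappa(\beta_0)=\kappa'(\beta_0)=0$ and is positive elsewhere on $(0,1)$.*

*Proof.* Take $\theta=4/T(\beta_0)$. Whatever $c$ is, we have $\beta^5(\beta^{-4}\kappa)'=\theta T(\beta)-4$, so $\beta^{-4}\kappa$ has its unique minimum at $\beta_0$. Choose $c$ to make that minimum zero. As $\beta_0\downarrow\beta^*$, we have $\theta\uparrow1$ and $c\to0.087\ldots$. □

To realize $\kappa$, take nine *line states* whose transitions do not depend on the action:

$$u_1\to u_2\to u_3\to u_\infty,\qquad v_1\to v_2\to v_3,\qquad v_4\to v_\infty .$$

State $v_3$ moves to $v_\infty$ with probability $c/\theta$, and otherwise to $v_4$. States $u_\infty$ and $v_\infty$ are absorbing. Call $S$ *standard* if the line states it contains are exactly $u_1,u_2,u_3,v_\infty$. For such a set, $g_{u_1}^S=1+\beta+\beta^2$ and $g_{v_1}^S=(c/\theta)\beta^3+\beta^4/(1-\beta)$. Therefore

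$$1+\beta\theta(g_{v_1}^S-g_{u_1}^S)=\kappa(\beta).\tag{5}$$

A test with profile $\theta(\mathbf e_{v_1}-\mathbf e_{u_1})$ thus has marginal work zero at $\beta_0$ and positive beyond it. So positivity does not in general propagate downward from any discount factor above $\beta^*$.

### 4.2 The Complexity Transition

The loss of monotonicity at $\beta^*$ moves the verification problem up the polynomial hierarchy.

**Theorem 4.3** *Given $\mathbf P^0$ and $\mathbf P^1$, consider whether for every $\beta\in J_b$ some rewards make the bandit PCL-indexable.*

(a) *For $1/2\le b<\beta^*$, the problem is NP-complete.*

(b) *For $\beta^*<b\le1$, the problem is $\Pi_2^p$-complete.*

*Proof.* By Lemma 2.2(b), the question is whether a positive chain exists at every $\beta\in J_b$.

(a) By Proposition 4.1, a chain that is positive at $b$ is positive throughout $J_b$. Apply Theorem 3.1.

(b) Membership is Lemma 2.4. We reduce from the $\Pi_2^p$-complete problem of deciding $\forall\sigma\,\exists\tau\,\varphi(\sigma,\tau)$, with $\varphi$ in 3-CNF (Stockmeyer 1976). Let $\sigma$ have $m$ bits. The discount factor will dictate $\sigma$, and the chain will choose $\tau$.

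Fix $\beta_0<\min(b,0.65)$ as in Lemma 4.2. By Lemma 2.3 with $\gamma=\beta_0/b$, it suffices to build a bandit with two properties. If the sentence is true, a positive chain exists at every $\beta\le\beta_0$. If it is false, none exists at some $\beta<\beta_0$.

*Construction.* Put $\varepsilon=(1-\theta)/100$ and $\rho=(1-\beta_0)/\beta_0<0.55$. Fix $\Gamma$ with $\kappa(\beta)\le\Gamma(\beta_0-\beta)^2$ on $(0,\beta_0]$. Choose $M=2m+O(1)$ so that $\eta=2^{-M}$ satisfies

$$6\cdot2^m\eta<\varepsilon/4,\qquad \Gamma\,4^m\eta<\varepsilon/4.\tag{6}$$

Take the line states, and add the following absorbing states: two markers $H$ and $L$, one state per existential variable, and bit states $x_0,\dots,x_{M-1}$. The first $m$ bit states are the universal variables. A variable is true when its state is in $S$. Write $B(\mathbf z)=\sum_j2^jz_{x_j}$.

On all these states the two actions share a transition matrix $\mathbf Q$. Their marginal work is therefore 1, and $(\mathbf I-\beta\mathbf Q)\mathbf g^S=\mathbf z$ on them. For $\beta\le\beta_0$ we have $0\le g_i^S\le3$. We add three kinds of tests.

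*The precedence test* has profile $\mathbf e_H-\mathbf e_L$ and marginal work $1+\frac{\beta}{1-\beta}(z_H-z_L)$. This is positive if $z_H\ge z_L$. Otherwise it is negative for $\beta>1/2$.

*The logical tests* correspond to the following affine functions $\ell(\mathbf z)$, whose values lie in $\mathbb Z+\frac12$:

- $\frac12$ minus the number of line states whose membership differs from that in a standard set;
- for each clause, its number of true literals minus $\frac12$.

Form a row vector $\boldsymbol\alpha$ from the coefficients of $\ell$, placing the constant term at $H$ and choosing the entry at $L$ to make the sum zero. Then $\|\boldsymbol\alpha\|_1\le17$. The test for $\ell$ has profile

$$\rho(\mathbf e_L-\mathbf e_H)+\varepsilon\boldsymbol\alpha(\mathbf I-\beta_0\mathbf Q),$$

which has zero sum and norm at most $2\rho+34\varepsilon<2$. If $z_H=z_L$, its marginal work is at least $1-102\varepsilon>0$. If $(z_H,z_L)=(1,0)$, it equals

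$$w=\frac{\beta_0-\beta}{\beta_0(1-\beta)}+\varepsilon\beta\,\ell(\mathbf z)-\varepsilon\beta(\beta_0-\beta)\,\boldsymbol\alpha\mathbf Q\mathbf g^S .$$

Here $1\le1/(\beta_0(1-\beta))\le5$ and $|\varepsilon\beta\boldsymbol\alpha\mathbf Q\mathbf g^S|\le51\varepsilon\le1$. Hence

$$\varepsilon\beta\,\ell(\mathbf z)\le w\le\varepsilon\beta\,\ell(\mathbf z)+6(\beta_0-\beta).\tag{7}$$

*The two clock tests* have profiles $\theta(\mathbf e_{v_1}-\mathbf e_{u_1})+\varepsilon\mathbf y^\pm$. Here $\mathbf y^\pm$ is

$$\tfrac34\eta\,\mathbf e_{v_\infty}\pm\Big(\mathbf e_{u_3}-\tfrac12\eta\,\mathbf e_{v_\infty}-\eta\sum_j2^j\mathbf e_{x_j}\Big)$$

plus the multiple of $\mathbf e_{u_\infty}$ that makes the sum zero. Since $\|\mathbf y^\pm\|_1\le6$, the profiles have norm at most $2\theta+6\varepsilon<2$. On a standard set, (4) and (5) give

$$w^\pm=\kappa(\beta)+\frac{\varepsilon\beta}{1-\beta}\Big[\tfrac34\eta\pm\Big(1-\beta-\eta\big(B(\mathbf z)+\tfrac12\big)\Big)\Big].\tag{8}$$

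*Suppose the sentence is true.* Given $\beta\le\beta_0$, set the bits so that $B=\lfloor(1-\beta)/\eta\rfloor$. Let $\sigma$ be the lowest $m$ bits, and choose $\tau$ satisfying $\varphi(\sigma,\tau)$. Order the states as

$$v_\infty,\ \text{true bits and variables},\ u_3,u_2,u_1,\ H,\ L,\ v_1,\dots,v_4,\ \text{false bits and variables},\ u_\infty,\ \text{tests}.$$

The precedence test is positive throughout. Only one set has $z_H\ne z_L$, and there every $\ell$ is at least $1/2$. So the logical tests are positive by (7). The clock tests are positive on standard sets, because both brackets in (8) are at least $\eta/4$.

On the empty set, and on sets containing all non-test states, every marginal work equals 1. Each remaining nonstandard set contains $v_\infty$ and omits $u_\infty$, and it either omits $u_1$ or contains $v_1$. So $g_{v_1}^S-g_{u_1}^S$ exceeds its standard value by at least 1, which gives $w^\pm\ge\kappa(\beta)+\beta(\theta-18\varepsilon)>0$. The chain is positive.

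*Suppose the sentence is false,* and let $\sigma$ admit no $\tau$. Choose an integer $B_0$ whose lowest $m$ bits are $\sigma$, such that

$$\beta=1-\eta(B_0+\tfrac12)\in[\beta_0-2^m\eta,\ \beta_0).$$

By (6), $\beta>1/2$. In a positive chain $H$ must precede $L$, so some set has $(z_H,z_L)=(1,0)$. By (6) and (7), no $\ell$ can be at most $-1/2$ there. This set is therefore standard and satisfies every clause. It follows that $B(\mathbf z)\ne B_0$. Then one bracket in (8) is at most $-\eta/4$, and the corresponding marginal work is at most $\Gamma4^m\eta^2-\varepsilon\eta/4<0$. This is a contradiction. □

## 5. Indexability over a Range of Discount Factors

The bandits used so far have zero rewards and are trivially indexable. To make indexability itself hard, we let the Bellman equations evaluate a formula. A classic state can only take the positive part of an expression with nonnegative weights, as in (3). We first show that this operation suffices.

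### 5.1 Evaluating a Formula with Nonnegative Weights

A *circuit* is a list of functions of a real variable $x$, called *gates*, of the form

$$h_k=q_k+\sum_{j<k}a_{kj}h_j^+,\qquad1\le k\le K.\tag{9}$$

Each $q_k$ is a rational quadratic with negative leading coefficient, and the $a_{kj}$ are nonnegative rationals.

**Lemma 5.1** *Let $\delta=(3m+1)^{-2m}$, and define*

$$h_k=1-(x-3k)^2+\sum_{j<k}\big(9(k-j)^2-2\big)h_j^+\quad(1\le k\le m),\qquad Z=-x^2+\sum_{j\le m}(9j^2-1)h_j^+ .$$

(a) *$Z(x)\le0$ for all $x$.*

(b) *If $Z(x)>-\delta$, then $|h_k(x)|\ge\delta$ for all $k$.*

(c) *For each $\sigma\in\{0,1\}^m$ there is $x^\sigma\in[0,3m+1]$ such that $Z(x^\sigma)=0$, and $h_k(x^\sigma)>0$ iff $\sigma_k=1$.*

*Proof.* Let $q_k(x)=1-(x-3k)^2$, which is positive exactly on $I_k=(3k-1,3k+1)$. Let $\iota_k(x)=3k+1/(x-3k)$, an involution. For any quadratic $q$ with leading coefficient $-1$, expansion about $3k$ gives

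$$(x-3k)^2\,q(\iota_k(x))=q(x)-\big(1+q(3k)\big)\,q_k(x).\tag{10}$$

Start from $(x_0,s_0)=(x,1)$. If $x_{k-1}\in I_k$, *invert* by setting $x_k=\iota_k(x_{k-1})$ and $s_k=s_{k-1}(x_{k-1}-3k)^2$. Otherwise leave the pair unchanged. The process is undefined for only finitely many $x$, and for these (a) and (b) will follow by continuity.

We claim that, for every $q$ as above,

$$q(x)-\sum_{j\le k}\big(1+q(3j)\big)h_j^+(x)=s_k\,q(x_k).$$

This is trivial for $k=0$. The claim for $k-1$, applied to $q_k$, gives $h_k(x)=s_{k-1}q_k(x_{k-1})$. Together with (10), this gives the claim for $k$. Taking $q(x)=-x^2$ yields $Z(x)=-s_mx_m^2$, which proves (a).

For (b), note that an inversion at step $k$ multiplies $s$ by $(x_k-3k)^{-2}$. Also, if some inversion occurs after step $k$, then $x_k\in I_j$ for some $j>k$, so

$$2\le|x_k-3k|\le3m+1.\tag{11}$$

Suppose $|x_m|>1$. The last inversion, if any, has $|x_k-3k|\le(3m+1)|x_m|$, and the earlier ones obey (11). Hence $s_mx_m^2\ge\delta$. So $Z(x)>-\delta$ forces $|x_m|\le1$, and then (11) holds for every $k$. It follows that $q_k(x_{k-1})\ge3/4$ at an inversion, and $q_k(x_{k-1})\le-3$ otherwise. Since $s_{k-1}\ge(3m+1)^{-2(m-1)}$, we obtain $|h_k(x)|\ge\delta$.

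For (c), work backward from $x_m=0$. Set $x_{k-1}=\iota_k(x_k)$ if $\sigma_k=1$, and $x_{k-1}=x_k$ otherwise. Inductively $x_k\in\{0\}\cup\bigcup_{j>k}I_j$, so $x_{k-1}\in I_k$ iff $\sigma_k=1$. The forward process from $x^\sigma=x_0$ therefore retraces these points. □

The function $Z$ has a positive weight on every $h_j^+$ and vanishes at every $x^\sigma$. Adding it to an expression can thus cancel negative weights without changing the values that matter.

**Lemma 5.2** *Given a 3-CNF formula in $m$ variables, with three distinct variables per clause, one can build in polynomial time a circuit with the following property. If the formula is unsatisfiable, the last gate is at most $-1$ everywhere. If it is satisfiable, the last gate equals $1$ somewhere in $[0,3m+1]$.*

*Proof.* Begin with the gates $h_1,\dots,h_m$ of Lemma 5.1. Define the nonnegative penalties $p_k^0=h_k^+$ and $p_k^1=h_k^+-h_k$. For each clause $C$, and each of the seven assignments $\tau$ of its variables that satisfy it, let

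$$G_{C,\tau}=1+\delta^{-1}\Big(Z-\sum_{k\in C}p_k^{\tau_k}\Big).$$

Each $h_j^+$ has weight at least 8 in $Z$, and the penalties lower that weight by at most 1. The quadratic part has negative leading coefficient. So $G_{C,\tau}$ has the form (9).

We have $G_{C,\tau}\le1$ everywhere. If $G_{C,\tau}(x)>0$, then $Z(x)>-\delta$ and each of its penalties is below $\delta$. By Lemma 5.1(b) those penalties vanish, and $\tau$ agrees with the assignment $\sigma(x)=(1_{\{h_k(x)>0\}})_k$. Hence $\sum_\tau G_{C,\tau}^+(x)$ is at most 1, and it is zero if $\sigma(x)$ violates $C$. It equals 1 at $x^\sigma$ whenever $\sigma$ satisfies $C$.

With $n_c$ clauses, take as the last gate $Z+2\sum_{C,\tau}G_{C,\tau}^+-2n_c+1$. □

### 5.2 Realization by a Classic Bandit

For a rational $\pi\in(0,1/4]$, put

$$D=1-\beta+\pi\beta,\qquad\bar\nu=\pi\beta/D\in(0,1).$$

We use three auxiliary classic states. State $o$ is absorbing with active reward 0. State $u$ is absorbing with active reward 1. State $u'$, when active, earns 2 and moves to $u$. At wage $\bar\nu$,

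$$\vartheta_o=0,\qquad\vartheta_u=1/D,\qquad\vartheta_{u'}=(1+D)/D,\qquad\bar\nu=\beta\pi\vartheta_u.\tag{12}$$

**Lemma 5.3** *Let a circuit be given, along with positive rationals $\pi\le1/4$, $X$, $\zeta$ and $\beta_0<\beta_1<1$. In polynomial time one can construct a classic bandit on $\{o,u,u',1,\dots,K\}$, a rational $s>0$, and an increasing affine function $x(\beta)$ with $x(\beta_0)=0$ and $x(\beta_1)\ge X$, such that*

$$\big|D\,s^{-k}\psi_k(\bar\nu)-h_k(x(\beta))\big|\le\zeta\qquad\text{for all }\beta\in(0,1)\text{ and }1\le k\le K.$$

*All rewards are at most 2, and each state $k$, when active, moves to $o$ with probability at least $1-2\pi$.*

*Proof.* Define perturbed gates by $h_k(x,\gamma)=q_k(x)+\gamma\sum_{j<k}a_{kj}h_j(x,\gamma)^+$. Enlarge $X$ so that every $q_k$ is negative for $|x|>X$. For such $x$, induction gives $h_k(x,\gamma)=q_k(x)$ for every $\gamma$.

Let $A\ge1$ bound all sums $\sum_ja_{kj}$ and all $|q_k|$ on $[-X,X]$. For $|x|\le X$ and $0\le\gamma\le2$, induction shows that $(3A)^k$ bounds both $|h_k(x,\gamma)|$ and its Lipschitz constant in $\gamma$. Choose $\varepsilon>0$ with

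$$\varepsilon X\le\min\{1,\ \beta_1/\beta_0-1,\ \zeta(3A)^{-K}\},$$

and put $x(\beta)=(\beta/\beta_0-1)/\varepsilon$. Then $|h_k(x(\beta),\beta/\beta_0)-h_k(x(\beta))|\le\zeta$ for every $\beta\in(0,1)$.

The polynomials $D$, $\beta$ and $\beta(1+D)$ form a basis of the polynomials in $\beta$ of degree at most two. Write

$$q_k(x(\beta))=\xi_kD+\xi_k'\beta+\xi_k''\beta(1+D).$$

Comparing leading coefficients shows that $\xi_k''>0$. Choose $s\in(0,1]$ so that, for all $k$,

$$s\Big(|\xi_k|+|\xi_k'|+\xi_k''+\sum_ja_{kj}/\beta_0\Big)\le\pi .$$

Give state $k$ the active reward $s^k\xi_k$ and the active transition probabilities

$$p^1_{ku}=\pi+s^k\xi_k',\qquad p^1_{ku'}=s^k\xi_k'',\qquad p^1_{kj}=s^{k-j}a_{kj}/\beta_0\quad(1\le j<k).$$

These are nonnegative and sum to at most $2\pi$. The remaining probability goes to $o$. By (3), (12) and induction on $k$,

$$\psi_k(\bar\nu)=s^k\,h_k(x(\beta),\beta/\beta_0)/D .$$

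All numbers involved can be chosen with polynomial bit size. □

We also need a classic *reference state*, denoted by 0. When active, it earns nothing, moves to $u$ with probability $\pi$, and otherwise stays put. Let

$$E(\nu)=-\nu+\beta\pi\vartheta_u(\nu).$$

This function is strictly decreasing, and it equals $D(\bar\nu-\nu)/(1-\beta)$ for $\nu\le1$. By (3), the reference state has index $\bar\nu$ and value

$$\vartheta_0(\nu)=E(\nu)^+/D=(\bar\nu-\nu)^+/(1-\beta).\tag{13}$$

### 5.3 A Single Restless State

A bandit whose states are all classic is indexable at every discount factor. One exception is enough to make the question intractable.

**Theorem 5.4** *For every rational $b\in(1/2,1]$, indexability throughout $J_b$ is coNP-complete. This remains true when all passive rewards are zero and all states but one are classic.*

*Proof.* Membership is Lemma 2.4(a). Fix rationals $1/2<\beta_0<\beta_1<b$. The ratio $\beta/D$ increases with $\beta$ and tends to $\beta/(1-\beta)$ as $\pi\to0$. We can therefore fix $\pi\le1/4$ so that

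$$1+2\pi<\beta/D\qquad\text{for all }\beta\ge\beta_0.\tag{14}$$

Given a 3-CNF formula, apply Lemma 5.3 to the circuit of Lemma 5.2, with $X=3m+1$ and $\zeta=1/2$. Add the reference state and one further state $t$, which is never entered. When passive, $t$ earns nothing and moves to state 0. When active, it earns $-\omega$, where $\omega=\pi^2s^K/4$, and moves to $u$, $K$ and $o$ with probabilities $\pi$, $\pi^2$ and $1-\pi-\pi^2$. Only $t$ can violate indexability, and

$$\Delta_t(\nu)=-\omega+E(\nu)+\beta\pi^2\vartheta_K(\nu)+\beta(1-\pi-\pi^2)\vartheta_o(\nu)-\beta\vartheta_0(\nu).$$

Suppose the formula is unsatisfiable, and let $\beta\in(0,1)$. Then $\psi_K(\bar\nu)<0$, so $\Delta_t(\nu)=-\omega+E(\nu)<0$ for $\nu\ge\bar\nu$. On $(-\infty,\bar\nu]$ the function $\vartheta_0$ is affine by (13), so $\Delta_t$ is convex there. It is negative at $\bar\nu$ and tends to $+\infty$ as $\nu\to-\infty$. It therefore has exactly one zero, and the bandit is indexable.

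Suppose the formula is satisfiable. Then some $\beta\in[\beta_0,\beta_1]$ has $\psi_K(\bar\nu)\ge s^K/(2D)\ge s^K/2$. Since $\beta>1/2$,

$$\Delta_t(\bar\nu)\ge-\omega+\beta\pi^2s^K/2>0.$$

On the other hand, $\vartheta_K(0)\le2/(1-\beta)$ and $\vartheta_o(0)=0$. So (13) and (14) give

$$\Delta_t(0)\le\frac{\beta\pi}{1-\beta}\Big(1+2\pi-\frac\beta D\Big)<0.$$

State $t$ is thus strictly passive at wage 0 and strictly active at the larger wage $\bar\nu$. The bandit is not indexable. □

Both final inequalities are strict, so the hardness does not depend on how a definition of indexability treats ties. Deleting $t$ yields a result for classic bandits.

**Corollary 5.5** *For every rational $b\in(0,1]$, it is coNP-complete to decide whether the Gittins indices of two given states of a classic bandit satisfy $\nu_i^*\ge\nu_j^*$ throughout $J_b$.*

*Proof.* Use the same construction without $t$, with $\pi=1/4$ and any $0<\beta_0<\beta_1<b$. The difference $\nu_K^*-\nu_0^*$ has the sign of $\psi_K(\bar\nu)$. It is negative everywhere if the formula is unsatisfiable, and positive somewhere in $J_b$ otherwise. For membership, guess $S$ and decide whether it is optimal at some $(\beta,\nu)$ with $\Delta_j(\nu)>0>\Delta_i(\nu)$. □

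The family $\mathscr F=\{S: j\in S\Rightarrow i\in S\}$ is monotonically connected, and a classic bandit has all marginal work positive. So the LP- and PCL-indexability conditions are coNP-hard to verify over a range even when this simple family is prescribed.

## 6. Extension to PCL-Indexability with Given Rewards

Proposition 4.1 constrains marginal work, but not the order of the indices. When rewards are prescribed, that order can transmit the universal variables, and $\Pi_2^p$-hardness begins immediately above $1/2$.

**Theorem 6.1** *For every rational $b\in(1/2,1]$, PCL-indexability throughout $J_b$ is $\Pi_2^p$-complete.*

*Proof.* Membership is Lemma 2.4(b). We reduce again from $\forall\sigma\,\exists\tau\,\varphi(\sigma,\tau)$, with $m$ universal variables. Fix a rational $\beta_1$ with $1/2<\beta_1<\min(b,2/3)$. By Lemma 2.3, it suffices to build a bandit that is PCL-indexable on $(0,\beta_1]$ if the sentence is true, and fails to be so at some $\beta<\beta_1$ otherwise.

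*Construction.* Put $\rho=(1-\beta_1)/\beta_1<1$ and $\varepsilon=(1-\rho)/30$. The function $\mu(\beta)=1-\rho\beta/(1-\beta)$ decreases to zero at $\beta_1$. Fix a rational $\beta_0\in(1/2,\beta_1)$ with $\mu(\beta_0)<\varepsilon/4$.

Apply Lemma 5.3 to the gates $h_1,\dots,h_m$ of Lemma 5.1, with $\pi=1/20$, $X=3m+2$ and $\zeta=\delta/2$. States $1,\dots,m$ represent the universal variables. Add the following classic states:

- two copies $H$ and $L$ of the reference state;
- for each existential variable, a state that earns nothing and, when active, moves to $u$ with probability $\pi$ and otherwise to $o$;
- a state $u''$ that, when active, earns 1 and moves to $o$.

The states of the first two kinds have index $\bar\nu$. States $u$ and $u''$ have index 1, and $o$ has index 0.

Let $\beta\le\beta_1$. A set $S$ in a sorted chain with $z_H\ne z_L$ contains $u$ and $u''$, and omits $o$. For such a set and every variable state $v$,

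$$g_H^S=\frac{z_H}{1-\beta},\qquad g_L^S=\frac{z_L}{1-\beta},\qquad g_{u''}^S=1,\qquad g_o^S=0,\qquad z_v\le g_v^S\le\tfrac65z_v.\tag{15}$$

The last bound holds because $1+2\pi\beta/(1-\beta)\le6/5$.

For a clause $C$, let $\mathbf y_C$ be the sum of $\mathbf e_v$ over its positive literals, $\mathbf e_{u''}-\mathbf e_v$ over its negative literals, and $-\frac12\mathbf e_{u''}$, balanced to zero sum at $o$. Then $\|\mathbf y_C\|_1\le8$. Under (15), $\mathbf y_C\mathbf g^S\ge1/10$ if $C$ is satisfied, and $\mathbf y_C\mathbf g^S\le-1/2$ otherwise.

Add a precedence test with profile $\mathbf e_H-\mathbf e_L$. For each clause, add a test with profile $\rho(\mathbf e_L-\mathbf e_H)+\varepsilon\mathbf y_C$, whose norm is at most $2\rho+8\varepsilon<2$. If $z_H=z_L$, then $g_H^S=g_L^S$, and every test has marginal work at least $1-24\varepsilon>0$. Under (15) with $(z_H,z_L)=(1,0)$, the precedence test is positive and the test for $C$ has marginal work

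$$\mu(\beta)+\varepsilon\beta\,\mathbf y_C\mathbf g^S.\tag{16}$$

*Suppose the sentence is true.* Sort the classic states by index. Among those of index $\bar\nu$, list any universal variables first. This fixes an assignment $\sigma$, for which we choose a satisfying $\tau$. Continue with the true existential variables, then $H$, then $L$, then the false ones. By (16), all marginal work measures are positive along this chain.

The chain contains an optimal set for the classic states at every wage. Hence each test state $t$ has a strictly decreasing $\Delta_t$, and so has an index. Inserting the tests according to their indices changes no marginal work. We obtain a positive sorted chain, and Lemma 2.2(a) applies.

*Suppose the sentence is false,* and let $\sigma$ admit no $\tau$. Take $\beta\in[\beta_0,\beta_1)$ with $x(\beta)=x^\sigma$. By Lemmas 5.1 and 5.3, state $k$ has index above $\bar\nu$ if $\sigma_k=1$, and below $\bar\nu$ otherwise.

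In a positive sorted chain, the precedence test and (15) force $H$ to precede $L$. The set obtained on adding $H$ assigns $\sigma$ to the universal variables, so it violates some clause. For that clause, (16) is at most $\mu(\beta_0)-\varepsilon/4<0$. Thus no positive sorted chain exists, and the bandit is not PCL-indexable. □
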